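# Learning Arbitrary Dissipators with Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the dissipative part of a Lindbladian is as hard to learn as its Hamiltonian part, and show that the answer depends on quantum memory. Consider an arbitrary $n$-qubit Lindbladian with dynamical strength at most $\Lambda$ and largest jump rate at most $g$. We give a polynomial-time algorithm that estimates every dissipative coefficient to error $\varepsilon$ with $\widetilde O(\Lambda g/\varepsilon^2)$ experiments and total evolution time $\widetilde O(g/\varepsilon^2)$. It applies no control during the evolution, but measures the outputs of many experiments jointly. The previous best bounds, due to Chen and Yu, have $\Lambda$ in place of $g$.

We prove that both costs are optimal up to polylogarithmic factors. We also prove that without quantum memory the bounds of Chen and Yu remain optimal, even with ancillas and adaptivity. In particular, for $3$-local Lindbladians at constant local strength and accuracy, memory reduces the evolution time needed to learn the dissipator from $\Omega(n)$ to $\operatorname{polylog}(n)$. A single Hamiltonian coefficient is known to require time $\Omega(n)$ even with memory.

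## 1 Introduction

Markovian noise on $n$ qubits is described by a Lindbladian

$$\mathcal L(\rho)=-\mathrm i\sum_{a\ne0}h_a[P_a,\rho]+\sum_{a,b\ne0}\gamma_{ab}\Big(P_a\rho P_b-\tfrac12\{P_bP_a,\rho\}\Big),$$

where the $P_a$ are the Pauli operators, $P_0=I$, and $\gamma\succeq0$ is the Kossakowski matrix. The diagonal of $\gamma$ gives the Pauli error rates. Its other entries describe effects such as relaxation and correlated dephasing. In noise characterization, $\gamma$ is often the whole object of interest.

Chen and Yu [CY26] showed that all coefficients of an arbitrary Lindbladian can be learned to error $\varepsilon$ in total evolution time $\widetilde O(\Lambda/\varepsilon^2)$, where $\Lambda$ bounds the strength of the entire generator. For a many-body system, $\Lambda$ typically grows linearly in $n$. They proved that this growth is unavoidable for $3$-local generators, and concluded that quantum memory does not help for the full learning task. They left open whether it helps for restricted tasks.

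Their hard instance uses many weak dissipative terms to conceal one *Hamiltonian* coefficient. This suggests a question about the other half of the generator.

> *Can a dissipative coefficient be concealed in the same way?*

It can be concealed from a learner who measures after every experiment. It cannot be concealed from a learner with quantum memory.

### 1.1 Results

**Access model and resource measures.** An experiment, or *call*, applies $e^{t\mathcal L}$ once for a classically chosen $t\geq0$. We write $N_{\rm exp}$ for the number of calls and $T_{\rm tot}$ for the sum of their durations.

A protocol is *$K$-coherent* if it works in rounds of at most $K$ calls and passes only classical information between rounds. Each round, including its durations, is chosen from the outcomes of earlier rounds. It may use arbitrary ancillas and arbitrary operations between calls. We call $1$-coherent protocols *memoryless*.

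**Strength parameters.** As in [CY26], we are given $\Lambda\ge\|\mathcal L^\dagger\|_{\infty\to\infty}$. Let $\mathcal L_S$ collect the terms whose Pauli operators together act on exactly the set $S$ of qubits. The generator is $k$-local if $\mathcal L_S=0$ for $|S|>k$. A local strength bound is a number $\Lambda_{\rm loc}\ge\max_i\sum_{S\ni i}\|\mathcal L_S^\dagger\|_{\infty\to\infty}$, and it allows $\Lambda=n\Lambda_{\rm loc}$.

Our bounds also involve a supplied number $g\ge\|\gamma\|$. The eigenvalues of $\gamma$ are the rates of the canonical jump operators, so $g$ bounds the *largest jump rate*. One may always take $g=\Lambda$ or $g=\Lambda_{\rm loc}$ (Lemma 2.4).

**Problem 1.1 (Dissipator learning).** Given $0<\varepsilon\le g\le\Lambda$ and access to $e^{t\mathcal L}$, output a list of estimates with $\max_{a,b\neq0}|\hat\gamma_{ab}-\gamma_{ab}|\le\varepsilon$. Unlisted estimates are zero. The Hamiltonian is unknown.

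**Theorem 1.2 (Learning with memory, informal version of Theorem 4.5).** Problem 1.1 can be solved for every Lindbladian in time $\operatorname{poly}(n,\Lambda/\varepsilon)$, with

$$N_{\rm exp}=\widetilde O(\Lambda g/\varepsilon^2),\qquad T_{\rm tot}=\widetilde O(g/\varepsilon^2).$$

Under a local strength bound, the evolution time is therefore $\widetilde O(\Lambda_{\rm loc}/\varepsilon^2)$. This needs no bound on the weight or number of the interactions.

**Theorem 1.3 (Lower bounds, informal version of Theorem 5.5).** Learning the dissipator of a $3$-local Lindbladian requires $N_{\rm exp}=\Omega(n\Lambda_{\rm loc}^2/\varepsilon^2)$ and $T_{\rm tot}=\Omega(\Lambda_{\rm loc}/\varepsilon^2)$. A $K$-coherent protocol requires

$$T_{\rm tot}=\Omega\Big(\frac{n\Lambda_{\rm loc}}{K\varepsilon^2}\Big)\ \text{ for }k\ge3,\qquad N_{\rm exp}=\Omega\Big(\frac{n^2\Lambda_{\rm loc}^2}{K\varepsilon^2}\Big)\ \text{ for }k\ge4.$$

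Memory thus gives an exponential advantage in evolution time and a quadratic advantage in experiment count, as functions of $n$. The full advantage requires coherence across $\widetilde\Omega(n)$ calls.

### 1.2 Related work

**Lindbladian learning.** Local generators are learned in [ACG+26, LTW26, MBFR26], in time polylogarithmic in $n$ under degree promises and $\widetilde O(n^{2k-2}\Lambda_{\rm loc}/\varepsilon^2)$ without them. The closest work is [CY26]. The table compares the bounds for fixed $k\ge4$, in units with $\Lambda_{\rm loc}=1$.

| Target | Memory | $T_{\rm tot}$ | $N_{\rm exp}$ | Reference |
|---|---|---|---|---|
| All coefficients | No | $\widetilde O(n/\varepsilon^2)$ | $\widetilde O(n^2/\varepsilon^2)$ | [CY26] |
| One Hamiltonian coefficient | Yes | $\Omega(n/\varepsilon^2)$ | $\Omega(n^2/\varepsilon^2)$ | [CY26] |
| Dissipator | Yes | $\Omega(1/\varepsilon^2)$ | $\Omega(1/\varepsilon^2)$ | [ACG+26] |
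| Dissipator | No | $\Omega(n/\varepsilon^2)$ | $\Omega(n^2/\varepsilon^2)$ | This work |
| Dissipator | Yes | $\widetilde O(1/\varepsilon^2)$ | $\widetilde\Theta(n/\varepsilon^2)$ | This work |

For $M$-sparse generators with coefficients at most one, Romanov et al. [RIG+26] use error correction to find the Pauli rates above $\eta$ in time $\widetilde O(1/\eta)$. They learn all coefficients in time $\widetilde O(M/\varepsilon^2+M^2/\varepsilon)$, which [CY26] improves to $\widetilde O(M/\varepsilon^2)$. Here one may take $g=\sqrt M$, so Theorem 1.2 learns the dissipator in time $\widetilde O(\sqrt M/\varepsilon^2)$.

**Advantages from memory.** Exponential advantages are known for Pauli channels [CZSJ22] and Markovian Pauli noise [BWGG26]. There, an ancilla and a Bell measurement after each call suffice. Our memoryless lower bound covers such protocols. Its treatment of adaptivity follows the likelihood-ratio approach of [CCHL22].

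**Shadow tomography.** Our algorithm needs a variance-sensitive estimate of all entries of a density matrix. The required copy bound, without a running-time guarantee, follows by applying dimension-free shadow tomography [JHL26, GPS+26] to blocks of copies. The polynomial-time method of [OM26] may offer another efficient route.

We give a direct, self-contained construction. It draws on soft collective measurements [AR19, BO21, COPW26], on recentering with a known state [CLL24], and on the conjugate reference system used in heterodyne detection [AK65].

### 1.3 Technical overview

**Removing the no-jump evolution.** We use the Bell-basis description and endpoint interpolation of [CY26]. We show that the Choi state of $e^{t\mathcal L}$ is a rank-one matrix plus a matrix of norm at most $gt$. Taking a Schur complement removes the rank-one part without changing the derivative $\gamma$ at $t=0$. This lets us evolve for time of order $1/\Lambda$ however the Hamiltonian is distributed.

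**Measuring all entries on the same copies.** One entry of a state with norm at most $\mu$ can be estimated to error $\eta$ from $O(\mu/\eta^2)$ copies. The observables for different entries do not commute. We make their commutators small by adjoining copies of the transpose of a rough estimate. We then measure them in sequence, using tests that barely disturb the state unless the tested entry is large. Each row contains few large entries, so the disturbance stays small.

**Concealing a coherence.** We plant an off-diagonal coefficient on an unknown pair of qubits. Adapting the cancellations of [LTW26, CY26], we add bath errors that suppress its signal at times beyond $1/(n\Lambda_{\rm loc})$. At shorter times few errors occur. A positivity argument then shows that one measurement cannot be sensitive to many pairs.

### 1.4 Discussion

With memory, the linear dependence on $n$ in the evolution time for local Lindbladian learning is due entirely to the Hamiltonian. Without memory, the two parts have the same worst-case cost.

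Our algorithm stores polynomially many qubits noiselessly, and its exponential saving concerns evolution time, not gate count. We do not determine the optimal dependence on intermediate $K$, or the memoryless experiment count for $k=3$.

## 2 Background

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and largest-entry norms. The notation $\widetilde O$ hides powers of $\log(\Lambda/\varepsilon)$ and $\log(1/\delta)$, where $\delta$ is the failure probability.

Let $|\Phi_0\rangle$ be maximally entangled and let $|\Phi_a\rangle=(I\otimes P_a)|\Phi_0\rangle$. In this Bell basis, the Choi matrix of $\mathcal N(\rho)=\sum\chi_{ab}P_a\rho P_b$ is $\chi$. One call prepares the Choi state $J(t)$ of $e^{t\mathcal L}$.

**Fact 2.1 ([CY26, Section 3]).** For $a,b\ne0$ we have $J'_{ab}(0)=\gamma_{ab}$. For all labels, all $r\in\mathbb N$ and all $t\ge0$, we have $|J_{ab}^{(r)}(t)|\le\Lambda^r$.

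**Fact 2.2 ([CY26, Section 2.5]).** Let $t_1,\dots,t_q$ be the positive Chebyshev–Lobatto nodes of $[0,T]$. There are explicit weights $w_j$ with $W:=\sum_j|w_j|=(4q^2-1)/(3T)$ such that $f'(0)=\sum_jw_jf(t_j)$ for every polynomial $f$ of degree at most $q$ with $f(0)=0$.

**Fact 2.3 ([HKP20]).** Any $D$ specified Bell-basis entries of a state can be estimated to error $\zeta$, with probability $1-\delta$, from $O(\zeta^{-2}\log(2D/\delta))$ copies in polynomial time.

**Lemma 2.4.** We have $\|\gamma\|\le\Lambda$ and $\|\gamma\|\le\Lambda_{\rm loc}$.

*Proof.* For any superoperator $\mathcal N$, Parseval's identity gives, as in [CY26],

$$\|\chi\|_F^2=8^{-n}\sum_c\|\mathcal N^\dagger(P_c)\|_F^2\le\|\mathcal N^\dagger\|_{\infty\to\infty}^2.$$

Taking $\mathcal N=\mathcal L$ proves the first bound. Taking $\mathcal N=\mathcal L_S$ gives, for every vector $v$,

$$v^\dagger\gamma v\le\sum_S\|\mathcal L_S^\dagger\|_{\infty\to\infty}\sum_{a\ne0:\ \operatorname{supp}(a)\subseteq S}|v_a|^2\le\Lambda_{\rm loc}\|v\|^2.$$

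The last step holds because all sets $S$ counted for a fixed $a\ne0$ share a qubit. ∎

## 3 The Schur complement of the Choi state

Throughout this section, $T=1/(8\Lambda)$ and $\mu=g/\Lambda$.

**Lemma 3.1.** For every $t\ge0$ there is a vector $\psi$ with $0\preceq J(t)-\psi\psi^\dagger\preceq gt\,I$.

*Proof.* Write $\mathcal L=\mathcal A+\mathcal J$ with $\mathcal J(\rho)=\sum\gamma_{ab}P_a\rho P_b$. Then $e^{t\mathcal A}(\rho)=A_t\rho A_t^\dagger$ for a contraction $A_t$. Let $\psi$ be the vector of Pauli coefficients of $A_t$. Duhamel's formula reads

$$e^{t\mathcal L}-e^{t\mathcal A}=\int_0^te^{(t-s)\mathcal A}\,\mathcal J\,e^{s\mathcal L}\,ds.$$

The map $\mathcal T(\rho)=\sum_aP_a\rho P_a=2^n\operatorname{tr}(\rho)I$ has Choi matrix $I$. In the completely positive order, $0\le\mathcal J\le g\mathcal T$. Trace preservation gives $\mathcal Te^{s\mathcal L}=\mathcal T$, and $A_{t-s}A_{t-s}^\dagger\preceq I$ gives $e^{(t-s)\mathcal A}\mathcal T\le\mathcal T$. Hence the integrand lies between $0$ and $g\mathcal T$. ∎

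For $a,b\ne0$, define

$$z_a=\frac{J_{a0}}{J_{00}},\qquad S_{ab}=J_{ab}-\frac{J_{a0}J_{0b}}{J_{00}}.$$

Fact 2.1 implies that for complex $|t|\le2T$,

$$|J_{ab}(t)-J_{ab}(0)|\le e^{1/4}-1<0.3\quad\text{for all labels }a,b.\tag{1}$$

In particular $|J_{00}|\ge0.7$ there. For a vector $y$ indexed by nonzero labels, let $C_y=\sum_{a\ne0}|a\rangle(\langle\Phi_a|-y_a\langle\Phi_0|)$. For real $t$, expanding gives

$$C_yJC_y^\dagger=S+J_{00}(y-z)(y-z)^\dagger,\qquad\|C_y\|^2=1+\|y\|^2.\tag{2}$$

**Lemma 3.2.** For $0\le t\le T$, we have $0\preceq S\preceq\mu I$, $S_{aa}\le J_{aa}$, and $\|z\|\le1$.

*Proof.* Taking $y=z$ in (2) shows $S\succeq0$. The diagonal bound follows from the definition. Since $0\le\operatorname{tr}S=1-J_{00}-J_{00}\|z\|^2$, we get $\|z\|\le1$.

In Lemma 3.1, $\|\psi\|\le1$ and $|\psi_0|^2\ge0.7-gt\ge1/2$. Choose $y_a=\psi_a/\psi_0$. Then $C_y\psi=0$ and $\|C_y\|^2\le2$, so $S\preceq C_yJC_y^\dagger\preceq2gt\,I\preceq\mu I$. ∎

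**Lemma 3.3.** With the nodes and weights of Fact 2.2, $\|\gamma-\sum_jw_jS(t_j)\|_{\max}\le W2^{-q}$.

*Proof.* Since $J_{a0}(0)=J_{0b}(0)=0$, we have $S(0)=0$ and $S'(0)=\gamma$. By (1), each $S_{ab}$ is analytic and bounded by one on $|t|\le2T$. Cauchy's estimates show that its degree-$q$ Taylor polynomial has error at most $2^{-q}$ on $[0,T]$. Apply Fact 2.2 to that polynomial. ∎

## 4 Learning dissipative coefficients by collective measurements

We first solve a tomography problem. Let $\rho\succeq0$ be a $D\times D$ matrix with trace at most one. A *copy* of $\rho$ means the state $\rho+(1-\operatorname{tr}\rho)|\bot\rangle\langle\bot|$, and all $D\times D$ matrices are extended by zero on $|\bot\rangle$. We assume the following promise, for known $0<\eta\le\mu\le1$ and $s\ge1$.

> **(P)** Every diagonal entry of $\rho$ is at most $\mu$, and every row has at most $s$ entries of modulus at least $\eta/10$.

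The positions of these entries are unknown.

### 4.1 A transposed reference and window tests

Let $\mathcal B$ consist of the $D^2$ Hermitian matrices $E_{aa}$, $(E_{ab}+E_{ba})/2$ and $\mathrm i(E_{ab}-E_{ba})/2$ for $a<b$, where $E_{ab}=|a\rangle\langle b|$. The numbers $\rho_A=\operatorname{tr}(A\rho)$, $A\in\mathcal B$, are the real and imaginary parts of the entries of $\rho$.

Fix an integer $p\ge1$ and a resolution $u\in[\eta/10,\mu/5]$. Suppose we know a *reference* $\tau\succeq0$ with $\operatorname{tr}\tau\le1$ and $\|\rho-\tau\|_{\max}\le50u$. Take

$$N=\left\lceil10^5\left(\frac{p\mu}{u^2}+\frac{p^4\sqrt s}{u}\right)\right\rceil\tag{3}$$

copies of $\rho$, and prepare $N$ copies of $\tau^\top$. On these $2N$ registers define

$$\mathsf F(A)=\sum_{i=1}^NA^{(i)}-\sum_{i=N+1}^{2N}(A^\top)^{(i)},\qquad O_A=\frac{\mathsf F(A)}N+\tau_A,\qquad\xi_A=\frac{O_A-\rho_A}u.$$

The observable $O_A$ is known and initially has mean $\rho_A$. The normalized error $\xi_A$ appears only in the analysis.

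The *window test* $(A,x)$ is the two-outcome measurement with Kraus operators

$$V_0=\tanh\big(p(O_A-x)/u\big),\qquad V_1=\operatorname{sech}\big(p(O_A-x)/u\big).$$

We call outcome $1$ a *click*. We use the grid

$$\mathcal G_A=\{x\in(u/p^2)\mathbb Z:\ |x|\ge4u,\ |x-\tau_A|\le53u\},\qquad|\mathcal G_A|\le107p^2.$$

**Algorithm 1 (One refinement stage).**

1. Prepare the $2N$ registers once.
2. For each $A\in\mathcal B$ in turn, perform the *block* of tests $(A,x)$, $x\in\mathcal G_A$.
3. Let $\hat\rho_A$ be the first $x$ that clicked in this block, or zero if none did.

### 4.2 Bounding the disturbance

Call $I$ and the operators $\xi_A$ *letters*. A *word* is a product of $2p$ letters. The *weight* of a linear combination is the sum of the moduli of its coefficients.

The transpose and minus sign in $\mathsf F$ give $[\mathsf F(A),\mathsf F(B)]=\mathsf F([A,B])$. For $A,B\in\mathcal B$, the moduli of the entries of $[A,B]$ sum to at most $2$. So $[A,B]$ is a complex combination of elements of $\mathcal B$ of weight at most $4$. For $C\in\mathcal B$,

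$$\frac{\mathsf F(C)}{Nu}=\xi_C+\frac{\rho_C-\tau_C}{u}I$$

has weight at most $51$. Therefore **the commutator of any two letters is a combination of letters of weight at most**

$$\kappa:=\frac{204}{Nu}\le\frac1{100p^4\sqrt s}.\tag{4}$$

This bound is the purpose of the reference.

**Lemma 4.1 (Words are controlled by powers).** For every $\omega\succeq0$ and every word $w$,

$$|\operatorname{tr}(\omega w)|\le2\max_{\xi\text{ a letter}}\operatorname{tr}(\omega\xi^{2p}).$$

*Proof.* Let $M$ be the maximum on the right and let $Q=\max_w|\operatorname{tr}(\omega w)|$. We may assume $Q>0$. By (4), exchanging adjacent letters changes $\operatorname{tr}(\omega w)$ by at most $\kappa Q$, since shorter products can be padded with $I$. Any reordering of a word therefore changes it by at most $\iota:=2p^2\kappa Q$.

Order the letters. For a multi-index $\alpha$ of total degree $p$, let $\xi^\alpha$ be the ordered product and put $F(\alpha)=\operatorname{tr}(\omega(\xi^\alpha)^\dagger\xi^\alpha)$. Suppose $\alpha_i,\alpha_j>0$ with $i\ne j$, and let $\alpha^\pm=\alpha\pm(e_i-e_j)$. The word $(\xi^{\alpha^+})^\dagger\xi^{\alpha^-}$ is a reordering of $(\xi^\alpha)^\dagger\xi^\alpha$. By Cauchy–Schwarz,

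$$F(\alpha)\le\tfrac12\big(F(\alpha^+)+F(\alpha^-)\big)+\iota.$$

The average of $\|\alpha^\pm\|_2^2$ is $\|\alpha\|_2^2+2$. Hence $F(\alpha)+\iota\|\alpha\|_2^2$ can be maximal only when $\alpha$ involves a single letter. It follows that $F\le M+\iota p^2$ everywhere.

Split an arbitrary word into halves, apply Cauchy–Schwarz, and reorder once more. This gives $Q\le M+\iota(p^2+1)\le M+4p^4\kappa Q\le M+Q/2$. ∎

**Lemma 4.2 (One test).** Suppose a window test $(A,x)$, averaged over its outcome, sends a state $\omega$ to $\omega'$. Then for every $B\in\mathcal B$,

$$\operatorname{tr}(\omega'\xi_B^{2p})-\operatorname{tr}(\omega\xi_B^{2p})\le8p^4\kappa^2\max_{\xi\text{ a letter}}\operatorname{tr}(\omega'\xi^{2p}).$$

The left side is zero if $A$ and $B$ involve disjoint indices.

*Proof.* The last claim holds because $O_A$ and $\xi_B$ then commute. In general, apply the identity

$$1-\tanh y\tanh y'=\operatorname{sech}y\,\operatorname{sech}y'\cosh(y-y')$$

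entrywise in an eigenbasis of $O_A$. For $f=\xi_B^{2p}$ and $\operatorname{ad}=[\xi_A,\cdot\,]$, it gives

$$V_0fV_0+V_1fV_1-f=-V_1\big[(\cosh(p\operatorname{ad})-1)f\big]V_1.$$

By the Leibniz rule, $\operatorname{ad}$ sends a word to a combination of words of weight at most $2p\kappa$. The bracket therefore has weight at most $\cosh(2p^2\kappa)-1\le4p^4\kappa^2$. Apply Lemma 4.1 to $V_1\omega V_1$, and use $V_1\omega V_1\preceq\omega'$. ∎

**Lemma 4.3 (One stage).** Algorithm 1 returns $\hat\rho$ with $\|\hat\rho-\rho\|_{\max}\le10u$, except with probability $O(D^22^{-p})$.

*Proof.* Call $A$ *heavy* if $|\rho_A|\ge u$, and *light* otherwise. The *ideal process* performs only the heavy blocks and records no clicks for the light ones.

*Initial moments.* Initially, $\mathsf F(A)$ is distributed as a sum of independent variables in $[-1,1]$. Their second moments sum to at most $12N\mu$, because $\tau_{aa}\le\mu+50u\le11\mu$. Using $e^y\le1+y+y^2$ for $|y|\le1$, together with (3), we get

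$$\mathbb E\,e^{\pm2p\xi_A}\le\exp\big(48\mu p^2/(Nu^2)\big)\le e^p.$$

Since $|y|\le e^{|y|-1}$, it follows that $\mathbb E\,\xi_A^{2p}\le2e^{-p}\le1$.

*Moments in the ideal process.* Let $M$ be the largest $2p$-th moment of any letter at any point of this process, with outcomes averaged. By (P), at most $4s$ heavy elements share an index with a given $B$. Lemma 4.2 and (4) give

$$M\le1+4s\cdot107p^2\cdot8p^4\kappa^2M\le1+M/2.$$

So $M\le2$. At every point of the ideal process, and for every $A$, Markov's inequality gives

$$\Pr[\,|O_A-\rho_A|>2u\,]\le2\cdot4^{-p}.\tag{5}$$

*Heavy blocks.* All Kraus operators in a block are functions of $O_A$. Its outcomes are therefore distributed as follows: draw an eigenvalue $o$ of $O_A$ from the current state, then let each $x$ click independently with probability $\operatorname{sech}^2(p(o-x)/u)$. By (5), we may assume $|o-\rho_A|\le2u$.

A click with $|x-o|>u$ has total probability at most $428p^2e^{-2p}$. If $|o|\ge5u$, at least $2p$ grid points lie within $u/p$ of $o$, and all fail to click with probability at most $\tanh(1)^{4p}\le2^{-p}$. Thus, except with probability $O(2^{-p})$, either the estimate is within $3u$ of $\rho_A$, or it is zero and $|\rho_A|<7u$. Light coordinates have error below $u$. The ideal process therefore has entrywise error at most $7\sqrt2u<10u$ with the claimed probability.

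*Light blocks.* Let $A$ be light, and let $V$ be the product of the no-click operators in its block. If $|o-\rho_A|\le2u$, then $|o|\le3u$. For every grid point $x$, the difference $o-x$ then has modulus at least $u$ and the sign of $-x$. On this spectral subspace, $\varsigma V\succeq(1-214p^2e^{-2p})I$ for a sign $\varsigma$ that depends only on the grid.

Purify the ideal state entering the block. The dilation of the real block and the ideal block multiplied by $\varsigma$ produce vectors at squared distance $2\langle I-\varsigma V\rangle$. By (5), this is $O(4^{-p})$. The two outputs are thus $O(2^{-p})$ apart in trace distance.

Now restore the light blocks one at a time, from last to first. At each replacement the incoming state is the ideal one, and the subsequent operations agree. The errors sum to $O(D^22^{-p})$. ∎

**Proposition 4.4 (Entrywise tomography).** Under (P), one can estimate $\rho$ to entrywise error $\eta$ with probability $1-\delta$ from

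$$O\big(p\mu/\eta^2+p^4\sqrt s/\eta\big)\ \text{copies},\qquad p=O\big(\log(2D/(\eta\delta))\big),$$

in time $\operatorname{poly}(D,s,1/\eta,\log(1/\delta))$.

*Proof.* Run Algorithm 1 on fresh copies with $u=2^j\eta/10$, for $j=\lceil\log_2(\mu/\eta)\rceil,\dots,0$. Since $\|\rho\|_{\max}\le\mu$, the first reference can be zero.

After each stage, use semidefinite programming to find $\tau\succeq0$ with $\operatorname{tr}\tau\le1$ and $\|\tau-\hat\rho\|_{\max}\le15u$. The matrix $\rho$ achieves $10u$, so an approximate solver suffices. Then $\|\tau-\rho\|_{\max}\le25u$, as the next stage requires. Lemma 4.3 and a union bound give correctness, and the costs (3) sum geometrically.

Each $O_A$ is a constant plus a sum of explicit single-register observables. To implement a test, compute its eigenvalue coherently, rotate an ancilla with amplitudes $V_0,V_1$, uncompute, and measure the ancilla. These operations and the preparation of $\tau^\top$ take polynomially many gates to the required precision. ∎

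### 4.3 The algorithm and guarantee

**Algorithm 2 (Learning the dissipator).** Set $T=1/(8\Lambda)$ and $\mu=g/\Lambda$. Choose the least $q\geq1$ with $W2^{-q}\le\varepsilon/2$. Put

$$\eta=\frac{\varepsilon}{2W},\qquad\alpha=\frac{\eta^2}\mu,\qquad\zeta=\sqrt{\eta/160},\qquad\delta'=\frac\delta{3q}.$$

At each node $t_j$, do the following with copies of $J=J(t_j)$, allowing failure probability $\delta'$ in each of Steps 1, 2 and 4.

1. Measure $\lceil\alpha^{-1}\log(1/(\alpha\delta'))\rceil$ copies in the Bell basis. Let $\mathcal S$ be the set of nonzero labels seen.
2. Use Fact 2.3 to estimate $z_a$ within $\zeta$ for all $a\in\mathcal S$. Let $y_a$ be the point of least modulus within $\zeta$ of the estimate. Set $y_a=0$ outside $\mathcal S$, and abort if $\|y\|>1$.
3. Let $C$ consist of the rows of $C_y$ indexed by $\mathcal S$. Convert fresh copies of $J$ into copies of $\rho=\frac12CJC^\dagger$ by applying the Kraus operator $C/\sqrt2$ and outputting $|\bot\rangle$ on failure.
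4. Apply Proposition 4.4 with accuracy $\eta/4$ and $s=(40\mu/\eta)^2$. Set $\hat S(t_j)=2\hat\rho$ on $\mathcal S\times\mathcal S$, and zero elsewhere.

Return $\hat\gamma=\sum_jw_j\hat S(t_j)$.

**Theorem 4.5 (Learning arbitrary dissipators).** Suppose $\|\mathcal L^\dagger\|_{\infty\to\infty}\le\Lambda$, $\|\gamma\|\le g$, and $0<\varepsilon\le g\le\Lambda$. With probability at least $1-\delta$, Algorithm 2 returns $\hat\gamma$ with $\|\hat\gamma-\gamma\|_{\max}\le\varepsilon$. It uses

$$N_{\rm exp}=\widetilde O(\Lambda g/\varepsilon^2),\qquad T_{\rm tot}=\widetilde O(g/\varepsilon^2),$$

and $\operatorname{poly}(n,\Lambda/\varepsilon,\log(1/\delta))$ quantum and classical operations.

*Proof.* We have $q=O(\log(2\Lambda/\varepsilon))$ and $8\Lambda\le W=O(q^2\Lambda)$. In particular $\eta\le\mu/16$. Fix a node.

*Omitted labels.* At most $1/\alpha$ labels have $J_{aa}\ge\alpha$, and Step 1 misses each with probability at most $\alpha\delta'$. If it misses none, Lemma 3.2 gives $|S_{ab}|^2\le S_{aa}S_{bb}\le\alpha\mu=\eta^2$ outside $\mathcal S\times\mathcal S$.

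*The filter.* Since $J_{00}\ge0.7$, Step 2 needs $\widetilde O(1/\eta)$ copies. When it succeeds, $|y_a|\le|z_a|$ and $|y_a-z_a|\le2\zeta$ on $\mathcal S$. Thus $\|y\|\le1$, and $C/\sqrt2$ is a contraction. By (2),

$$\big\|\rho-\tfrac12S|_{\mathcal S\times\mathcal S}\big\|_{\max}\le2\zeta^2=\eta/80.$$

*Tomography.* It follows that $\rho_{aa}\le\mu$, and that $|\rho_{ab}|\ge\eta/40$ forces $|S_{ab}|\ge\eta/40$. Each row of $S$ has Euclidean norm at most $\mu$, so it contains at most $s$ such entries. Hence (P) holds at accuracy $\eta/4$, and Step 4 gives $\|\hat S-S\|_{\max}\le\eta$.

A union bound over the nodes and Lemma 3.3 give final error at most $W\eta+W2^{-q}\le\varepsilon$.

*Resources.* Every step uses $\widetilde O(\mu/\eta^2)=\widetilde O(\Lambda g/\varepsilon^2)$ copies, each costing evolution time at most $1/(8\Lambda)$. The same bound holds for $|\mathcal S|$. The filter consists of a Bell-basis change, a lookup in $\mathcal S\cup\{0\}$, and a known contraction of polynomial dimension. All operations are therefore efficient. ∎

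Lemma 2.4 gives the following special case.

**Corollary 4.6.** Let $\varepsilon\le\Lambda_{\rm loc}$. The dissipator of any Lindbladian of local strength at most $\Lambda_{\rm loc}$ can be learned in polynomial time with $N_{\rm exp}=\widetilde O(n\Lambda_{\rm loc}^2/\varepsilon^2)$ and $T_{\rm tot}=\widetilde O(\Lambda_{\rm loc}/\varepsilon^2)$.

If only evolution time is counted, a bound on the individual coefficients is enough.

**Proposition 4.7.** Suppose $\|\gamma\|_{\max}\le g_0$ and $\varepsilon\le g_0\le\Lambda$. Then $\gamma$ can be learned to entrywise error $\varepsilon$ with $T_{\rm tot}=\widetilde O(g_0/\varepsilon^2)$. No bound on computation is claimed.

*Proof.* Take $t=\varepsilon/(2\Lambda^2)$. By Fact 2.1, $|J_{ab}(t)-t\gamma_{ab}|\le\varepsilon t/4$ for $a,b\ne0$. So $J_{aa}\le\mu:=2g_0t$, and it suffices to estimate these entries within $\eta:=\varepsilon t/2$. Step 1 above reduces the task to $\widetilde O(\mu/\eta^2)$ labels.

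For $A\in\mathcal B$ on these labels, Chebyshev's inequality shows that its empirical mean over a block of $O(\mu/\eta^2)$ copies is accurate to $\eta/4$ with probability $0.9$. Consider the projectors onto this mean exceeding $x$, for $x\in(\eta/4)\mathbb Z\cap[-2\mu,2\mu]$. Estimating their expectations within $0.1$ locates every $\operatorname{tr}(AJ)$ within $\eta/2$.

By [JHL26, Theorem 1.2], any $M$ projectors can be estimated to constant error from $O(\log M\log(M/\delta))$ copies of a state, regardless of dimension. Applied to blocks, this gives total time $\widetilde O(t\mu/\eta^2)=\widetilde O(g_0/\varepsilon^2)$. ∎

## 5 Lower bounds for dissipator learning

### 5.1 A family of local Lindbladians

Let $n\ge4$ and $m=\lfloor n/2\rfloor$. We use $m$ signal qubits and $m$ bath qubits. Fix $\ell\in\{1,2\}$, $r=\Lambda_{\rm loc}/8$, and $\theta=96\varepsilon/\Lambda_{\rm loc}\le1$.

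Let $\mathcal Z_i$ be conjugation by $Z$ on signal qubit $i$. Let $\mathcal W$ be conjugation by $Z$ on a uniformly random bath qubit, and put $\mathcal P_\pm=((\mathrm{id}\pm\mathcal W)/2)^\ell$. For signal qubits $i<j$, let $\mathcal U$ be conjugation by the unitary $(Z_i+\mathrm iZ_j)/\sqrt2$. Then

$$\mathcal U^2=\mathcal Z_i\mathcal Z_j,\qquad\mathcal U+\mathcal U^{-1}=\mathcal Z_i+\mathcal Z_j,\qquad(\mathcal U-\mathcal U^{-1})(\rho)=\mathrm i(Z_j\rho Z_i-Z_i\rho Z_j).\tag{6}$$

Define

$$\mathcal L_0=r\sum_{l=1}^m(\mathcal Z_l\mathcal P_+-\mathrm{id})+rm(\mathcal W-\mathrm{id}),\qquad\mathcal L_{ij}=\mathcal L_0+\theta r(\mathcal U-\mathcal U^{-1})\mathcal P_-.$$

By (6), $\mathcal L_{ij}$ generates the following commuting Poisson jumps.

- *Pair jumps* occur at rate $2r$. Each draws $\varsigma\in\{\pm1\}$ and $b\in\{0,1\}^\ell$ with probability $2^{-\ell-1}(1+\theta\varsigma(-1)^{|b|})$, and applies $\mathcal U^\varsigma\mathcal W^{|b|}$.
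- *Background jumps* apply $\mathcal W$ at rate $rm$.
- Each other signal qubit $l$ triggers $\mathcal Z_l\mathcal P_+$ at rate $r$.

Setting $\theta=0$ in this description gives $\mathcal L_0$, for every choice of the pair.

**Lemma 5.1.** These generators are $(\ell+2)$-local Lindbladians with zero Hamiltonian and local strength at most $\Lambda_{\rm loc}$. The Kossakowski matrix of $\mathcal L_0$ is diagonal, while that of $\mathcal L_{ij}$ has $|\gamma_{Z_j,Z_i}|\ge3\varepsilon$.

*Proof.* Each jump is a mixture of conjugations by traceless unitaries on at most $\ell+2$ qubits. This gives validity, locality and zero Hamiltonian.

The diagonal coefficients touching any one qubit sum to at most $2r$. The moduli of all off-diagonal coefficients sum to at most $2\theta r$. Each canonical term has norm at most twice the modulus of its coefficient, so the local strength is at most $8r$.

Finally, the coefficient of the identity map in $\mathcal P_-$ is $1/2$ for $\ell=1$ and $(1+1/m)/4$ for $\ell=2$. Hence $|\gamma_{Z_j,Z_i}|\ge\theta r/4=3\varepsilon$. ∎

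### 5.2 The information in one call

Fix a pair and a duration $t>0$. Put $\nu=mrt$ and $\bar\nu=\min\{1,\nu\}$. We introduce three hidden variables:

- $v$ is the number of pair jumps, which is Poisson with mean $2\nu/m$;
- $\phi\in\mathbb Z_4$ is the sum of their signs;
- $c$ counts the applications of $\mathcal W$ by pair and background jumps.

The call applies $\mathcal U^\phi\mathcal W^c$, together with independent jumps that have the same law under both hypotheses. Let $1+Y$ be the likelihood ratio of $(v,\phi,c)$ under $\mathcal L_{ij}$ relative to $\mathcal L_0$. Split $Y=Y_{\rm odd}+Y_{\rm even}$ according to the parity of $v$. All expectations below are under $\mathcal L_0$.

**Lemma 5.2.** Both parts of $Y$ have mean zero, and

$$\mathbb EY^2\le\frac{2\theta^2\nu}m\min\{1,\nu^{-\ell}\}\le\frac{2\theta^2\bar\nu}m,\qquad\mathbb EY_{\rm even}^2\le\frac{2\theta^2\bar\nu}{m^2}.$$

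*Proof.* Let $\pi$ be the Poisson mass function of mean $\nu$. Let $\mathsf S$ be the right shift on sequences, and put $\pi_q^\pm=((1\pm\mathsf S)/2)^q\pi$. If $\mathsf R$ is the shift on $\mathbb Z_4$, one pair jump acts on the law of $(\phi,c)$ by

$$\mathsf R\left[\frac{1+\mathsf R^2}2\Big(\frac{1+\mathsf S}2\Big)^\ell+\theta\,\frac{1-\mathsf R^2}2\Big(\frac{1-\mathsf S}2\Big)^\ell\right].$$

The operators $(1\pm\mathsf R^2)/2$ are complementary projections. Hence, for $v\ge1$,

$$\Pr\nolimits_{ij}[\phi,c\mid v]=\tfrac12\big(\pi_{v\ell}^+(c)\pm\theta^v\pi_{v\ell}^-(c)\big),\qquad Y=\pm\theta^v\frac{\pi_{v\ell}^-(c)}{\pi_{v\ell}^+(c)},\tag{7}$$

with the plus sign for $\phi=v$ and the minus sign for $\phi=v+2$. For $v=0$ we have $Y=0$. Thus $\mathbb E[Y\mid v]=0$, and for $v\ge1$,

$$\mathbb E[Y^2\mid v]=\theta^{2v}\Delta_{v\ell},\qquad\Delta_q=\sum_c\frac{\pi_q^-(c)^2}{\pi_q^+(c)}.$$

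The inequality $(y-y')^2/(w+w')\le y^2/w+y'^2/w'$ gives $\Delta_{q+1}\le\Delta_q\le\Delta_0=1$. For $c\sim\pi$, the Poisson moments give

$$\mathbb E\Big(1-\frac c\nu\Big)^2=\frac1\nu,\qquad\mathbb E\Big(1-\frac{2c}\nu+\frac{c(c-1)}{\nu^2}\Big)^2=\frac2{\nu^2}.$$

Since $\pi_q^+\ge2^{-q}\pi$, these imply $\Delta_q\le\nu^{-q}$ for $q=1,2$. Finish with $\Pr[v\ge1]\le2\nu/m$ and $\Pr[v\ge2]\le2\nu^2/m^2$. ∎

The next lemma shows that an experiment designed without knowing the pair sees only a small part of $Y_{\rm odd}$. Define the *cost* of the call to be $\varrho=\nu$ if $\ell=1$, and $\varrho=\bar\nu$ if $\ell=2$.

**Lemma 5.3.** Place the call inside any circuit that does not depend on the pair, and let $o$ be the circuit's classical outcome. Then

$$\operatorname*{avg}_{i<j}\ \mathbb E\big[\mathbb E[Y_{\rm odd}\mid o]^2\big]\le\frac{4(1+\nu)}m\,\mathbb EY^2\le\frac{16\theta^2\varrho}{m^2}.$$

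*Proof.* Encode $\phi=0,1,2,3$ as $(a_i,a_j)=00,10,11,01$. For each other signal qubit, let $a_l$ be the parity of its number of jumps. Let $w=|a|$, let $c^*$ count all applications of $\mathcal W$, and put $R=(w,c^*)$.

Under $\mathcal L_0$, a pair jump flips a uniformly random one of $a_i,a_j$. So the law of $(a,c^*)$ does not depend on the pair, and given $R$ the string $a$ is uniform of weight $w$. By (7) and permutation symmetry, $\mathbb E[Y_{\rm odd}\mid a,c^*]$ equals $\pm\beta(R)$ when $\phi=\pm1$, and zero otherwise. The function $\beta$ does not depend on the pair. Only $1\le w\le m-1$ contributes.

Inserting a superoperator in place of the call, and evaluating the probability of $o$, defines a linear functional $\Omega_o$. It is nonnegative on completely positive maps. For fixed $R$ and $o$, the matrix

$$G_{aa'}=\binom mw^{-1}\Omega_o\big(\rho\mapsto Z^a\,\mathcal W^{c^*}(\rho)\,Z^{a'}\big),\qquad|a|=|a'|=w,$$

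is therefore positive semidefinite. It does not depend on the pair, and (6) gives $\operatorname{tr}G=\Pr[o\mid R]$. Define the $m\times m$ matrix

$$\Gamma_{ll'}=\sum_{|a|=w-1,\ a_l=a_{l'}=0}G_{a+e_l,\,a+e_{l'}}.$$

By the last identity in (6),

$$\mathbb E[Y_{\rm odd}\mid R,o]=\mathrm i\beta(R)\,\frac{\Gamma_{ji}-\Gamma_{ij}}{\operatorname{tr}G}.$$

The matrix $\Gamma$ is a sum of principal submatrices of $G$, padded with zeros. It is positive semidefinite with trace $w\operatorname{tr}G$. Exchanging the roles of zeros and ones gives a positive semidefinite matrix of trace $(m-w)\operatorname{tr}G$ whose off-diagonal entries are those of $\Gamma^\top$. Hence

$$\sum_{i\ne j}|\Gamma_{ij}|^2\le\min\{w,m-w\}^2(\operatorname{tr}G)^2\le\frac{2w^2(m-w)}m(\operatorname{tr}G)^2.$$

Since $\Pr[\phi\text{ odd}\mid R]=2w(m-w)/(m(m-1))$, we obtain

$$\operatorname*{avg}_{i<j}\ \mathbb E[Y_{\rm odd}\mid R,o]^2\le\frac{4w}m\,\beta(R)^2\Pr[\phi\text{ odd}\mid R]\le\frac{4w}m\,\mathbb E[Y_{\rm odd}^2\mid R].$$

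When $\phi$ is odd, $w=1+\sum_{l\ne i,j}a_l$. This last sum is independent of $(v,\phi,c)$ and has mean at most $\nu$. Thus $\mathbb E[wY_{\rm odd}^2]\le(1+\nu)\mathbb EY^2$.

Average over $(R,o)$, and remove the conditioning on $R$ by Jensen's inequality. This proves the first bound. The second follows from Lemma 5.2, treating $\nu\le1$ and $\nu>1$ separately. ∎

### 5.3 Lower bounds on experiment count and evolution time

**Lemma 5.4.** Suppose the likelihood ratio of $\Pr_1$ relative to $\Pr_0$ is $\prod_h(1+X_h)$, where the $X_h$ are martingale differences under $\Pr_0$. If some event has probability at least $2/3$ under $\Pr_0$ and at most $1/3$ under $\Pr_1$, then $V:=\mathbb E_0\sum_hX_h^2\ge1/200$.

*Proof.* By the Chebyshev and Markov inequalities, both $|\sum X_h|\le1/4$ and $\sum X_h^2\le1/4$ hold with $\Pr_0$-probability at least $1-20V$. On this event, the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ shows that the ratio is at least $e^{-1/2}$. Hence $1/3\ge e^{-1/2}(2/3-20V)$. ∎

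**Theorem 5.5.** Let $n\ge4$, $k\ge3$ and $0<\varepsilon\le\Lambda_{\rm loc}/96$. Suppose a protocol estimates $\gamma$ to entrywise error $\varepsilon$, with probability at least $2/3$, for every $k$-local Lindbladian with zero Hamiltonian and local strength at most $\Lambda_{\rm loc}$. Its worst-case expected costs satisfy the following.

1. $N_{\rm exp}=\Omega(n\Lambda_{\rm loc}^2/\varepsilon^2)$ and $T_{\rm tot}=\Omega(\Lambda_{\rm loc}/\varepsilon^2)$, even with unrestricted memory and control.
2. If the protocol is $K$-coherent, then $T_{\rm tot}=\Omega(n\Lambda_{\rm loc}/(K\varepsilon^2))$. If also $k\ge4$, then $N_{\rm exp}=\Omega(n^2\Lambda_{\rm loc}^2/(K\varepsilon^2))$.

*Proof.* Consider the event that all off-diagonal estimates have modulus at most $\varepsilon$. By Lemma 5.1, it has probability at least $2/3$ under $\mathcal L_0$ and at most $1/3$ under each $\mathcal L_{ij}$.

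*Unrestricted protocols.* Take $\ell=1$, fix a pair, and append the hidden variables of each call $h$ to the transcript. Given these variables, the two hypotheses act identically. The likelihood ratio of the transcript is therefore $\prod_h(1+Y_h)$. Lemmas 5.2 and 5.4 give

$$\mathbb E\sum_h\bar\nu_h\ge\frac m{400\theta^2}.$$

Since $\bar\nu_h\le1$ and $\bar\nu_h\le mrt_h$, the first claim follows.

*$K$-coherent protocols.* We may assume $K\le m/2$, since otherwise the first claim implies the second. Condition on the history before a round. The hidden variables of its calls are then independent. The likelihood ratio of its outcome $o$ is $1+X$, where

$$X=\mathbb E\Big[\prod_h(1+Y_h)-1\ \Big|\ o\Big]=\mathbb E\Big[\sum_hY_{h,\rm odd}+\sum_hY_{h,\rm even}+Q\ \Big|\ o\Big].$$

Here $Q$ is the sum of all products of at least two distinct $Y_h$. Put $\Sigma=\theta^2m^{-2}\sum_h\varrho_h$, and note that $\bar\nu_h\le\varrho_h$. We bound the second moments of the three contributions.

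- By Cauchy–Schwarz and Lemma 5.3, the odd terms contribute at most $16K\Sigma$ on average over pairs. In that lemma, the other calls are treated as the fixed channels $e^{t\mathcal L_0}$.
- By independence and Lemma 5.2, the even terms contribute at most $2\Sigma$.
- Put $x_h=\mathbb EY_h^2$, so that $\sum x_h\le2K/m\le1$. Distinct products are orthogonal, and therefore
$$\mathbb EQ^2=\prod_h(1+x_h)-1-\sum_hx_h\le\Big(\sum_hx_h\Big)^2\le K\sum_hx_h^2\le4K\Sigma.$$

Thus $\operatorname{avg}_{i<j}\mathbb EX^2\le66K\Sigma$. The law of the history under $\mathcal L_0$ does not depend on the pair. We may therefore sum over rounds and apply Lemma 5.4 to every pair, obtaining

$$\mathbb E\sum_{\text{all calls}}\varrho_h\ge\frac{m^2}{13200K\theta^2}.$$

For $\ell=1$ we have $\varrho_h=mrt_h$, which gives the time bound. For $\ell=2$ we have $\varrho_h\le1$, which gives the experiment bound. ∎

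**Corollary 5.6 (Optimal costs in global strength).** Suppose $96\varepsilon\le g\le\Lambda/4$ and $n\ge\Lambda/g$. At success probability $2/3$, the optimal costs of Problem 1.1 are

$$(N_{\rm exp},T_{\rm tot})=\begin{cases}\big(\widetilde\Theta(\Lambda g/\varepsilon^2),\ \widetilde\Theta(g/\varepsilon^2)\big)&\text{with quantum memory},\\[2pt]\big(\widetilde\Theta(\Lambda^2/\varepsilon^2),\ \widetilde\Theta(\Lambda/\varepsilon^2)\big)&\text{for memoryless protocols}.\end{cases}$$

*Proof.* The upper bounds are Theorem 4.5 and the memoryless algorithm of [CY26]. For the lower bounds, apply Theorem 5.5 with $\Lambda_{\rm loc}=g$ on $\lfloor\Lambda/g\rfloor$ qubits, leaving the others idle. These instances have dynamical strength at most $\Lambda$, and Lemma 2.4 gives $\|\gamma\|\le g$. ∎

## References

- [ACG+26] I. Arad, Z. Chen, N. Guo, P. Rebentrost, Z. Yu. Near-optimal learning of local Lindbladians. arXiv:2606.20535.
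- [AK65] E. Arthurs, J. L. Kelly. On the simultaneous measurement of a pair of conjugate observables. *Bell System Technical Journal* 44, 1965.
- [AR19] S. Aaronson, G. Rothblum. Gentle measurement of quantum states and differential privacy. STOC 2019.
- [BO21] C. Bădescu, R. O'Donnell. Improved quantum data analysis. STOC 2021.
- [BWGG26] A. J. Brady, Y.-X. Wang, L. P. García-Pintos, A. V. Gorshkov. Precision limits of multiparameter Markovian-noise metrology. arXiv:2604.14298.
- [CCHL22] S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. Proceedings of FOCS 2021.
- [CLL24] S. Chen, J. Li, A. Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. arXiv:2402.16353.
- [COPW26] S. Chen, R. O'Donnell, A. Pelecanos, J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686.
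- [CY26] Z. Chen, Z. Yu. Learning arbitrary Lindbladians from time evolution. arXiv:2607.28610.
- [CZSJ22] S. Chen, S. Zhou, A. Seif, L. Jiang. Quantum advantages for Pauli channel estimation. *Physical Review A* 105, 2022.
- [GPS+26] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Pretty good shadow tomography. arXiv:2610.06781.
- [HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16, 2020.
- [JHL26] F. G. Jeronimo, Q. Huang, L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.
- [LTW26] L. Lewis, E. Tang, J. Wright. Learning the structure of open quantum systems. arXiv:2606.30358.
- [MBFR26] T. Möbus, T. Bergamaschi, D. Stilck França, C. Rouzé. Robust structure learning of $k$-local Lindbladians. arXiv:2606.23652.
- [OM26] The one and the many: Polynomial-time shadow tomography. arXiv:2612.32995.
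- [RIG+26] N. Romanov, P. Ivashkov, W. Gong, I. Kannan, A. Gu, H.-Y. Hu, S. F. Yelin. Learning arbitrary Lindbladians with quantum error correction. arXiv:2606.18188.
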